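# Sharp Sample Sizes for Nonparametric Multiproduct Pricing, With and Without Price Ladders

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Van Roy, and Glynn (2006) proposed pricing $n$ products by maximizing revenue on a sample of consumer budgets and ranked lists. For budgets bounded by $B$, they showed that $O((B/\epsilon)^2n\log(nB/\epsilon))$ samples bring expected revenue within $\epsilon$ of the optimum. We remove both logarithms from this bound and show that the resulting order, $(B/\epsilon)^2n$, is optimal.

We then show that a price ladder reduces the dependence on $n$ exponentially. If prices must respect a partial order of width $w$, and the sample optimum is rounded down to a grid, then $O((B/\epsilon)^2w\log^{3/2}(2n/w))$ samples suffice for every distribution of consumers. Without rounding, a sample optimum on a single ladder can need order $n$ samples.

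Finally, we prove a matching lower bound for $w$ ladders of equal length and small $\epsilon$. In particular, the exponent $3/2$ is exact.

*Subject classifications:* pricing: multiproduct pricing, price ladders; statistics: nonparametric, sample complexity.

## 1. Introduction

A firm that records the budgets and shortlists of prospective buyers can choose the prices that would have earned the most from those buyers. Rusmevichientong et al. (2006), henceforth RVG, formalized this approach and bounded the number of records it needs.

RVG also introduced a *price ladder*, an ordering of prices fixed in advance. Their purpose was computational, and their case study places 301 vehicle prices on one ladder. Their sample bound, however, is the same with or without the ladder, and it comes with no lower bound. In this paper we determine how much data each of the two problems requires, and we treat the intermediate case of several product lines.

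### 1.1. Problem Formulation

We use the model of RVG. The firm's products are $A=\{1,\dots,n\}$, and competitors sell a set $\bar A$ of products at fixed prices. A consumer profile $\omega=(b,Z)$ consists of a budget $b\ge0$ and an ordered list $Z$ of products. At prices $p\in\mathbb R_+^n$ the consumer selects $C(p,\omega)\in\{0\}\cup A\cup\bar A$, where $0$ means no purchase and $C$ is known and measurable in $\omega$. The revenue $R_p(\omega)$ equals $p_{C(p,\omega)}$ if $C(p,\omega)\in A$, and zero otherwise.

Profiles follow an unknown distribution $P$. We write $Pf$ for the expectation of $f$, and $P_Mf$ for its average over $M$ independent profiles. As in RVG, $p\sim p'$ means that $p_i\ge p_j$ implies $p'_i\ge p'_j$. Thus $p'$ may have ties that $p$ lacks.

**ASSUMPTION 1.1.** *Almost surely, $b\le B$.*

**ASSUMPTION 1.2.** *A purchased product belongs to $Z$ and costs at most $b$.*

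**ASSUMPTION 1.3.** *Let $p\sim p'$ and $p\le p'$. If $C(p,\omega)\notin A$, or if $p'_{C(p,\omega)}\le b$, then $C(p',\omega)=C(p,\omega)$.*

These are Assumptions 1.1, 1.2, and 1.4 of RVG. We do not need their closedness assumption.

**EXAMPLE 1.1 (RANK PRICING).** The consumer buys the first affordable product on her list. This rule satisfies Assumptions 1.2 and 1.3.

**EXAMPLE 1.2 (MIN PRICING).** The consumer buys the cheapest listed product if she can afford it. Following RVG, we delete competitors' products from $Z$ and cap $b$ at their lowest price. Tie-breaking can violate Assumption 1.3, so we treat this rule separately.

Price constraints are given by a partial order $\preceq$ on $A$, with feasible set
$$\mathcal D=\{p\in[0,B]^n:\ p_i\le p_j\text{ whenever }i\preceq j\}.$$
The *width* $w$ is the largest number of pairwise incomparable products. Unconstrained pricing has $w=n$, and a single ladder has $w=1$. We set
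$$R^*=\max_{p\in\mathcal D}PR_p,\qquad \Delta(p)=R^*-PR_p,\qquad \hat p\in\arg\max_{p\in\mathcal D}P_MR_p .$$
Throughout, $0<\epsilon<B$ and $0<\delta<1$, and $x\lesssim y$ means $x\le cy$ for a universal constant $c$. In proofs and examples we rescale so that $B=1$.

### 1.2. Literature Review

The closest earlier result is Theorem 2.3 of RVG. It shows that a sample of size
$$O\Big(\frac{B^2}{\epsilon^2}\Big(n\ln(n+2)+n\ln\frac{2B}\epsilon+\ln\frac1\delta\Big)\Big)$$
gives $\Delta(\hat p)\le2\epsilon$ and $|P_MR_{\hat p}-R^*|\le\epsilon$ with probability at least $1-\delta$. Later work on this family of models concerns approximation and hardness (Aggarwal et al. 2004, Briest and Krysta 2007) and estimation from transaction data (Jagabathula and Rusmevichientong 2017).

A second line of research bounds the sample complexity of general selling mechanisms. Pseudo-dimension arguments (Morgenstern and Roughgarden 2016, Balcan et al. 2017) give order $n\log n/\epsilon^2$ for our problem when $B=1$. Rounding prices to a grid and counting grid points (Kleinberg and Leighton 2003, Balcan et al. 2008) gives order $n\log(1/\epsilon)/\epsilon^2$, and also $\log n/\epsilon^3$ on a single ladder. Teng and Wang (2025) obtain $n/\epsilon^2$ up to logarithmic factors in a different model, where a utility-maximizing buyer has independent item values. We know of no earlier matching bounds for the RVG model.

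The exponent $3/2$ comes from a third line of research. The discrepancy of $M$ uniform points in the square, over regions bounded by monotone curves, has order $\sqrt M\log^{3/4}M$ (Shor 1986, Rhee and Talagrand 1988, Leighton and Shor 1989). Our upper bound follows the multiscale treatment of such curves by Coffman and Shor (1991) and Talagrand (1994). It also uses adaptive partitions as in Birman and Solomjak (1967), and an offset empirical process as in Liang et al. (2015). Lemma 4.1 is a Gaussian version of Shor's lower bound, whose construction descends from Ajtai et al. (1984).

Those discrepancy bounds do not apply directly to pricing. Here $P$ is arbitrary, uniform convergence can require order $n$ samples, and substitution makes the distribution of purchased products depend on prices. Overcoming these obstacles is the main new part of our argument.

### 1.3. Contributions and Organization

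Section 2 proves both conclusions of the RVG theorem without its two logarithms. Section 3 gives our main upper bound, which holds for every partial order. Section 4 gives the lower bound, and §5 describes what remains open. Two technical lemmas are proved in the appendices. Table 1 summarizes the results.

**Table 1.** Order of the sample size in units of $(B/\epsilon)^2$, for a small fixed $\delta$ and small $\epsilon\le Bw/n$.

| Constraint | RVG upper bound | This paper, upper and lower bounds |
|---|---|---|
| None | $n\ln(nB/\epsilon)$ | $n$ |
| One ladder | $n\ln(nB/\epsilon)$ | $\ln^{3/2}(2n)$ |
| $w$ equal ladders | $n\ln(nB/\epsilon)$ | $w\ln^{3/2}(2n/w)$ |

## 2. Sample Complexity Without Constraints

We first identify the revenue functions that the assumptions allow. We then write each one as an average of indicators drawn from classes of Vapnik–Chervonenkis (VC) dimension at most $n$.

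### 2.1. Structure of Revenue Functions

**LEMMA 2.1.** *Under Assumptions 1.2 and 1.3, each profile $\omega$ has an ordered list $Z^*(\omega)$ of products in $A$ such that $R_p(\omega)$ is the price of the first affordable product on $Z^*(\omega)$, or zero if there is none.*

PROOF. If $b=0$, take the empty list. Suppose $b>0$. Given $p$, let $S=\{i:p_i\le b\}$. Raise the prices in $S$ to $b$ and all others to one large common value. By Assumptions 1.2 and 1.3, the choice is unchanged. Two vectors with the same $S$ can be raised to the same vector, so the choice is a function $\chi(S)$ of $S$ alone.

Next let $T\subseteq S$ and $\chi(S)\notin S\setminus T$. Price $T$ at $0$, $S\setminus T$ at $b$, and the rest at $b+1$. Raising the prices in $S\setminus T$ to $b+1$ gives $\chi(T)=\chi(S)$ by Assumption 1.3.

Build $Z^*$ by setting $z_k=\chi(A\setminus\{z_1,\dots,z_{k-1}\})$ for as long as the result lies in $A$. If $z_k$ is the first entry that belongs to $S$, the preceding paragraph gives $\chi(S)=z_k$. If no entry belongs to $S$, it gives $\chi(S)=\chi(A\setminus Z^*)\notin A$. $\square$

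The list is measurable, since it is determined by the choices at $p\in\{0,B+1\}^n$. Revenue functions of this form, and those of MIN PRICING, are upper semicontinuous in $p$ (RVG, Examples 1.1 and 1.2). Hence the maxima in §1.1 are attained.

### 2.2. A Linear Bound

We use two standard results. First, a class of indicators of VC dimension at most $d\ge1$ satisfies $E\sup_g|P_Mg-Pg|\lesssim\sqrt{d/M}$ (Vershynin 2018, Theorem 8.3.23). Second, if changing one observation changes a statistic $X$ by at most $1/M$, then (McDiarmid 1989)
$$\Pr\{X>EX+t\}\le e^{-2Mt^2}.\tag{2.1}$$

**THEOREM 2.1.** *There is a universal constant $c$ with the following property. Suppose Assumptions 1.1–1.3 hold, or that Assumption 1.1 holds under MIN PRICING. If*
$$M\ge c\,\frac{B^2}{\epsilon^2}\Big(n+\ln\frac1\delta\Big),$$
*then with probability at least $1-\delta$ we have $\sup_{p\in[0,B]^n}|P_MR_p-PR_p|\le\epsilon$. On this event, $\Delta(\hat p)\le2\epsilon$ and $|P_MR_{\hat p}-R^*|\le\epsilon$.*

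PROOF. For $T\subseteq A$, let $U(T,\omega)$ be the longest initial segment of $Z^*(\omega)$ that avoids $T$. Under MIN PRICING, let it instead be $Z$ if $Z\cap T=\emptyset$, and empty otherwise. Define
$$g_{T,p}(\omega)=\mathbf 1\big(p_i\le b\text{ for some }i\in U(T,\omega)\big),\qquad T_t(p)=\{i:p_i\le t\}.$$
In both models, for $t\ge0$ we have $R_p(\omega)>t$ exactly when $g_{T_t(p),p}(\omega)=1$. Therefore $R_p=\int_0^1g_{T_t(p),p}\,dt$, and
$$\sup_p|P_MR_p-PR_p|\le\max_{T\subseteq A}X_T,\qquad X_T=\sup_p|P_Mg_{T,p}-Pg_{T,p}|.$$
Each $X_T$ is measurable, as one sees by approximating $p$ from below by rational vectors.

Fix $T$, and suppose that $\{g_{T,p}\}_p$ shatters $n+1$ profiles $\omega_j$ with budgets $b_j$. For each $j$, choose $p^j$ whose indicator equals one at $\omega_j$ alone, and choose $i_j\in U(T,\omega_j)$ with $p^j_{i_j}\le b_j$. Two of these products coincide, say $i_j=i_k$ with $j\neq k$ and $b_j\le b_k$. Then $g_{T,p^j}(\omega_k)=1$, a contradiction.

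Thus $EX_T\lesssim\sqrt{n/M}$. By (2.1) and a union bound over the $2^n$ sets $T$, we have $\max_TX_T\lesssim\sqrt{(n+\ln(1/\delta))/M}$ with probability at least $1-\delta$. The last two claims follow because $\hat p$ maximizes a function that is uniformly within $\epsilon$ of $p\mapsto PR_p$. $\square$

## 3. Sample Complexity Under Price Ladders

A ladder alone does not prevent overfitting, as the next example shows.

**EXAMPLE 3.1.** Take a single ladder. A consumer has a uniformly distributed type $i\in A$, with list $(i)$ and budget $b_i=(n+i)/(2n+1)$. Then $R^*\ge1/2$. Set $p_i=b_j$ for the least sampled type $j\ge i$, and $p_i=1$ if there is none. This vector collects every sampled budget, so it is a sample optimum. It sells to no unsampled type, so $\Delta(p)\ge1/4$ whenever $M\le n/4$.

A small markdown removes this difficulty. Let $h=B2^{-K}$, where $K$ is the least integer for which $h\le\epsilon/4$. Let $\tilde p\in\mathcal D$ be obtained by rounding each coordinate of $\hat p$ down to a multiple of $h$. Define
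$$\Lambda=\ln\Big(2\min\Big\{\frac nw,\frac B\epsilon\Big\}\Big).$$

**THEOREM 3.1.** *There is a universal constant $c$ such that, under Assumptions 1.1–1.3 and for every partial order of width $w$, if*
$$M\ge c\,\frac{B^2}{\epsilon^2}\Big(w\Lambda^{3/2}+w\ln\frac{2n}w+\ln\frac1\delta\Big),$$
*then with probability at least $1-\delta$, both $\Delta(\tilde p)\le2\epsilon$ and $|P_MR_{\hat p}-R^*|\le\epsilon$.*

The theorem also covers MIN PRICING on a single ladder, where only the lowest listed product affects revenue.

The proof has three steps. We show that nearby price vectors with high expected revenue have nearby revenue functions. We use this to build a hierarchy of short descriptions of price vectors. We then bound the sampling error along the hierarchy.

### 3.1. Comparing Price Vectors

Append to $Z^*(\omega)$ a dummy product $0$ with price $p_0=0$. Let $i_p(\omega)$ be the first affordable entry, and let $s_p(\omega)=b-R_p(\omega)$ be the unspent budget. For $k\ge0$, define
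$$d(p,q)=P|R_p-R_q|,\qquad \nu_k^p(i)=P\{i_p=i,\ s_p>2^{-k}\}\quad(i\in A),$$
$$\beta_k(p)=2^k\Big(\Delta(p)+2P\big[s_p\mathbf 1(s_p\le9\cdot2^{-k})\big]\Big).$$
The measure $\nu_k^p$ records the purchases of consumers who have money to spare at scale $2^{-k}$. It increases with $k$ and has mass at most one. By Markov's inequality,
$$P\{2^{-k}<s_p\le9\cdot2^{-k}\}\le\beta_k(p)/2.\tag{3.1}$$
For every $s\ge0$ we have $\sum_k2^ks\,\mathbf 1(2^ks\le9)\le18$. Hence
$$\sum_{k=1}^K\beta_k(p)\le36+2\Delta(p)/h.\tag{3.2}$$

**LEMMA 3.1.** *Let $p,q\in\mathcal D$ satisfy $\|p-q\|_\infty\le H=2^{-k}$, and let $p\wedge q$ be their coordinatewise minimum. Then:*

(a) *$\max\{R_p,R_q\}\le R_{p\wedge q}+H$ pointwise, and $d(p,q)\le\Delta(p)+\Delta(q)+2H$;*

(b) *$d(p,q)\le H(\beta_k(p)+\beta_k(q))+2\sum_{i\in A}(\nu_k^p(i)+\nu_k^q(i))|p_i-q_i|$;*

(c) *$\|\nu_k^p-\nu_k^q\|_1\le\beta_k(p)+\beta_k(q)+d(p,q)/(8H)$.*

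PROOF. Let $u=\max\{R_p,R_q\}-R_{p\wedge q}$. Since $p\wedge q\in\mathcal D$, we have $PR_{p\wedge q}\le R^*$. The identity $|x-y|=2\max\{x,y\}-x-y$ then gives
$$d(p,q)\le\Delta(p)+\Delta(q)+2Pu.\tag{3.3}$$
Under $p\wedge q$ the consumer buys whichever of $i_p$ and $i_q$ comes first on her list. There are two cases.

*Case 1: $i_p=i_q=i$.* Then $u=|p_i-q_i|=|s_p-s_q|\le H$.

*Case 2: $i_p\ne i_q$.* By symmetry, let $i=i_q$ come first. Then $q_i\le b<p_i$, so $s_q<H$ and $R_{p\wedge q}=R_q$. Hence $u\le b-R_q=s_q$.

In both cases $u\le H$, and
$$u\le\sum_{x\in\{p,q\}}\Big(s_x\mathbf 1(s_x\le H)+|p_{i_x}-q_{i_x}|\,\mathbf 1(s_x>H)\Big).$$
Together with (3.3), these bounds prove (a) and (b).

If both $s_p$ and $s_q$ exceed $H$, we are in Case 1. So a consumer contributes to $\nu_k^p-\nu_k^q$ only if exactly one of them exceeds $H$, and then she contributes to at most one coordinate. For such a consumer, either the larger of $s_p,s_q$ lies in $(H,9H]$, or $|R_p-R_q|\ge8H$. Part (c) follows from (3.1) and Markov's inequality. $\square$

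### 3.2. Partitions of the Price Grid

Let $\mathcal G=\mathcal D\cap(h\mathbb Z)^n$, and put
$$m=\lceil\log_2(2n/w)\rceil,\qquad L=\min\{m,K\},\qquad D=w(m+L^{3/2}).$$
By a *code* we mean a map from $\mathcal D$ to binary words, not necessarily injective, in which no word is a proper prefix of another.

The next lemma supplies two codes. The first locates all prices to within $2^{-k}$. The second is about $L$ times more accurate on average over scales, but only in mean with respect to a given measure. That measure may drift from one scale to the next. The proof is in Appendix A.

**LEMMA 3.2.** (a) *For $k=1,\dots,L$ there is a code whose word for $p$ confines each $p_i$ to a half-open interval of length $2^{-k}$. The word lengths $\ell'_k(p)$ satisfy $\sum_{k=1}^L2^{-k}\ell'_k(p)\le16wm$.*

(b) *For $k=1,\dots,L$ and each measure $\mu$ on $A$ of mass at most one, there are a code and numbers $a_k(\mu,p)\ge0$ with the following properties. The word for $p$ has length $\lesssim wL^{3/2}2^ka_k(\mu,p)$. If $p$ and $q$ have the same word, then*
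$$\sum_i\mu(i)|p_i-q_i|\le2^{-k}\big(a_k(\mu,p)+a_k(\mu,q)\big).\tag{3.4}$$
*For all such measures $\mu_1,\dots,\mu_L$ and all $p\in\mathcal D$,*
$$\sum_{k=1}^La_k(\mu_k,p)\lesssim\Big(1+\sum_{k=1}^{L-1}\|\mu_{k+1}-\mu_k\|_1\Big)^{1/3}.\tag{3.5}$$

We combine the codes into partitions of $\mathcal G$. These partitions depend on $P$ but not on the sample, and they are used only in the analysis. Set $\gamma_k=2^k$ for $k\le L$ and $\gamma_k=2^{(k+L)/2}$ for $k>L$.

**LEMMA 3.3.** *There are successively finer partitions $\mathcal A_0=\{\mathcal G\},\mathcal A_1,\dots,\mathcal A_K$, the last consisting of singletons, with the following properties. The cell of $\mathcal A_k$ containing $p$ has a representative member $r_k(p)$ and, for $k\ge1$, a number $\ell_k(p)\ge0$. For each $k\ge1$, the sum of $e^{-(\ell_1+\dots+\ell_k)}$ over the cells of $\mathcal A_k$ is at most one. For every $p\in\mathcal G$,*
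$$\sum_{k=0}^K\gamma_k\,d(p,r_k(p))\lesssim1+\frac{\Delta(p)}h,\qquad\sum_{k=1}^K\frac{\ell_k(p)}{\gamma_k}\lesssim D\Big(1+\frac{\Delta(p)}h\Big).\tag{3.6}$$

PROOF. At step $k$ we split each cell according to a code, and $\ell_k(p)$ is the length of the word for $p$. The bound on the sum over cells is then Kraft's inequality.

*Levels $k\le L$.* We construct functions $e_k\ge0$ such that, for $p,q$ in one cell of $\mathcal A_k$,
$$\|\nu_k^p-\nu_k^q\|_1\le e_k(p)+e_k(q),\qquad2^kd(p,q)\le8(e_k(p)+e_k(q)).\tag{3.7}$$
The representative of a cell is a minimizer of $e_k$ on it. For $k=0$, take $e_0=1$.

Given level $k-1$, let $\mu_k^p=\nu_{k-1}^{r_{k-1}(p)}$. This measure is the same throughout each cell of $\mathcal A_{k-1}$. Split the cell by the concatenation of the two codes of Lemma 3.2, using $\mu=\mu_k^p$, and write $a_k(p)=a_k(\mu_k^p,p)$. By (3.7) and the choice of representative,
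$$\|\mu_k^p-\nu_{k-1}^p\|_1\le2e_{k-1}(p).\tag{3.8}$$
With (3.1), this gives $\|\mu_k^p-\nu_k^p\|_1\le2e_{k-1}(p)+\beta_k(p)/2$.

Let $p,q$ share a new cell, so that $\|p-q\|_\infty\le2^{-k}$. In Lemma 3.1(b), replace $\nu_k^p$ and $\nu_k^q$ by the common measure $\mu_k^p=\mu_k^q$, and apply (3.4). We obtain
$$2^kd(p,q)\le\sum_{x\in\{p,q\}}\big(2\beta_k(x)+4e_{k-1}(x)+4a_k(x)\big).$$
This bound and Lemma 3.1(c) show that (3.7) holds at level $k$ with
$$e_k=\tfrac12e_{k-1}+\tfrac12a_k+2\beta_k.\tag{3.9}$$

Fix $p$, and let $\bar e=\sum_{k=0}^Le_k(p)\ge1$. Since $\nu_k^p$ increases with $k$, its increments have total mass at most one. Thus (3.8) gives
$$\sum_{k=1}^{L-1}\|\mu_{k+1}^p-\mu_k^p\|_1\le1+4\bar e,$$
and (3.5) gives $\sum_ka_k(p)\lesssim\bar e^{1/3}$. Summing (3.9) and using (3.2), we find $\bar e\lesssim1+\Delta(p)/h+\bar e^{1/3}$. Therefore $\bar e\lesssim1+\Delta(p)/h$.

By (3.7), $2^kd(p,r_k(p))\le16e_k(p)$. By Lemma 3.2, $\sum_{k\le L}2^{-k}\ell_k(p)\lesssim wm+wL^{3/2}\bar e^{1/3}$. The terms with $k\le L$ thus satisfy (3.6).

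*Levels $k>L$.* These occur only if $L=m$. Use one bit per product to halve the interval known to contain its price, so that $\ell_k=n$. Let the representative minimize $\Delta$ on its cell. Lemma 3.1(a) gives $d(p,r_k(p))\le2\Delta(p)+2^{1-k}$. Summing geometric series,
$$\sum_{k=L+1}^K\gamma_kd(p,r_k(p))\lesssim1+\frac{\Delta(p)}h,\qquad\sum_{k>L}\frac n{\gamma_k}\lesssim n2^{-m}\le w.$$

Whether or not such levels occur, a cell of $\mathcal A_K$ confines each price to a half-open interval of length $h$. It is therefore a singleton. $\square$

### 3.3. Proof of Theorem 3.1

Consider
$$X=\max_{p\in\mathcal G}\big\{(P_M-P)R_p-\Delta(p)/2\big\}.$$
We first show that $EX\le h/2$. Let $\eta\in(0,1)$ be a small universal constant, and let $\lambda_k=\eta h\gamma_k\le1$. The function $f_k^p=R_{r_k(p)}-R_{r_{k-1}(p)}$ depends only on the cell of $p$ in $\mathcal A_k$. It satisfies $|f_k^p|\le1$ and
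$$P(f_k^p)^2\le d(p,r_k(p))+d(p,r_{k-1}(p)).$$
Define
$$\xi_k=\max_{p\in\mathcal G}\Big\{\lambda_kM(P_M-P)f_k^p-\lambda_k^2MP(f_k^p)^2-\sum_{j\le k}\ell_j(p)\Big\}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential of the first two terms has mean at most one for each cell. Summing over cells gives $Ee^{\xi_k}\le1$, and hence $E\xi_k\le0$.

The vector $r_0$ does not depend on $p$, and $R_p=R_{r_0}+\sum_{k=1}^Kf_k^p$. Also, $\sum_{k\ge j}1/\gamma_k\le4/\gamma_j$. It follows from (3.6) that, for a universal constant $c_1$ and all $p\in\mathcal G$,
$$(P_M-P)R_p\le(P_M-P)R_{r_0}+\sum_{k=1}^K\frac{\xi_k}{\lambda_kM}+c_1\Big(\eta+\frac D{\eta h^2M}\Big)\big(h+\Delta(p)\big).$$
Choose $\eta\le1/(4c_1)$. We have $h>\epsilon/8$, $L\lesssim\Lambda$, and $m\lesssim\ln(2n/w)$, so $M\ge D/(\eta h)^2$ when $c$ is large enough. The last term is then at most $(h+\Delta(p))/2$. Consequently $EX\le h/2\le\epsilon/8$.

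Let $p^*$ attain $R^*$. By (2.1), with probability at least $1-\delta$ we have both $X\le\epsilon/4$ and $P_MR_{p^*}\ge R^*-\epsilon/4$. Lemma 3.1(a) gives $R_{\hat p}\le R_{\tilde p}+h$ pointwise. On this event,
$$R^*-\frac\epsilon4\le P_MR_{\hat p}\le P_MR_{\tilde p}+\frac\epsilon4\le R^*-\frac{\Delta(\tilde p)}2+\frac\epsilon2 .$$
Both conclusions follow. $\square$

## 4. A Lower Bound

The following theorem applies to every procedure that returns feasible prices, including randomized procedures.

**THEOREM 4.1.** *There are universal constants $c,\epsilon_0,\delta_0>0$ with the following property. Let $\preceq$ consist of $w$ unrelated ladders, each with at least $\lfloor n/w\rfloor$ products, and let $\epsilon\le\epsilon_0B$ and $\delta\le\delta_0$. Under RANK PRICING or MIN PRICING, suppose a procedure maps $M$ profiles to a vector $p\in\mathcal D$, with $\Pr\{\Delta(p)>2\epsilon\}\le\delta$ for every $P$ satisfying Assumption 1.1. Then*
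$$M\ge c\,\frac{B^2}{\epsilon^2}\Big(w\Lambda^{3/2}+\ln\frac1\delta\Big).$$

The proof rests on an estimate for monotone staircases, established in Appendix B.

**LEMMA 4.1.** *Let $Q=16^J$ for an integer $J=0$ or $J\ge2$, and let $g_{ir}$ be independent standard normal variables. Then*
$$E\max_{1\le t_1\le\dots\le t_Q\le2Q}\ \sum_{i=1}^Q\sum_{r=t_i}^{2Q}g_{ir}\ \ge\ \frac{Q(1+J)^{3/4}}{100}.$$

PROOF OF THEOREM 4.1. Take the largest $Q$ allowed in Lemma 4.1 with $Q\le\min\{n/w,\epsilon^{-1/2}\}$. Then $1+J\gtrsim\Lambda$. A *cell* is now a pair $u=(i,r)$, where $i$ is one of the lowest $Q$ products of some ladder and $1\le r\le2Q$. There are $N=2wQ^2$ cells. Attach to them independent standard normal variables $g_u$.

Let $t=(t_i)$ range over assignments of levels $1,\dots,2Q$ to these products that are nondecreasing on each ladder. Define
$$X_t(g)=\sum_i\sum_{r\ge t_i}g_{ir},\qquad W=E\max_tX_t(g),\qquad\theta=\frac{122\,\epsilon N}W.$$
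Lemma 4.1 gives $W\ge wQ(1+J)^{3/4}/100$. Hence $\theta^2N/W\lesssim\epsilon^2Q^3\le\sqrt\epsilon$, and for small $\epsilon_0$,
$$36\,\theta^2N\le W.\tag{4.1}$$

*The distribution.* Let $v_r=1/2+r/(4Q)$. Given $g$, generate a consumer as follows. Draw a uniform cell $u=(i,r)$, a standard normal variable $\zeta$, and a variable $b_0$ with $\Pr\{b_0\ge x\}=1/(2x)$ for $x\ge1/2$, all independently. Her list is $(i)$. With probability $1/3$ her budget is $1$. Otherwise, it is $\min\{b_0,v_r\}$ if $\theta g_u+\zeta>0$, and $0$ if not.

Raising a price to the next value $v_r$ never lowers expected revenue. We may thus assume that the procedure returns prices $v_{\hat t_i}$. Every assignment $t$ is feasible, with the unused products priced at $1$. Conditional on product $i$, the expected revenue at price $v_{t_i}$ is
$$\frac{v_{t_i}}3+\frac1{6Q}\sum_{r\ge t_i}\Phi(\theta g_{ir}),$$
where $\Phi$ is the standard normal distribution function. When $g=0$, this does not depend on $t_i$. Total expected revenue is therefore a constant plus $(3N)^{-1}\sum_i\sum_{r\ge t_i}(\Phi(\theta g_{ir})-1/2)$.

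Write the procedure's loss as $\Delta=\theta Y/(3\sqrt{2\pi}N)$, where $Y\ge0$. Since $|\sqrt{2\pi}(\Phi(x)-1/2)-x|\le|x|^3/6$,
$$\Big|Y-\big(\max_tX_t(g)-X_{\hat t}(g)\big)\Big|\le\frac{\theta^2}6\sum_u|g_u|^3.\tag{4.2}$$

*What the sample reveals.* Suppose $M\le N/(8\theta^2)$. Condition on the procedure's randomness and, for each consumer, on her cell, her signal $\theta g_u+\zeta$, her value $b_0$, and her coin toss. These variables determine $\hat t$. Let $\bar g$ be the conditional mean of $g$. Given the numbers $M_u$ of consumers in the cells, the $\bar g_u$ are independent centered normal variables with variances $M_u\theta^2/(1+M_u\theta^2)$.

Call a cell crowded if $M_u>1/(4\theta^2)$. By Chebyshev's inequality, this has probability at most $8\theta^2$. Each crowded cell adds at most $1$ to the expected value of $\max_tX_t(\bar g)$. The other cells have variance at most $1/4$. Adding independent normal noise to reach variance $1/4$ in every cell, and applying Jensen's inequality, bounds their contribution by $W/2$. Thus
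$$EX_{\hat t}(g)=EX_{\hat t}(\bar g)\le W/2+8\theta^2N.$$
By (4.1) and (4.2), $EY\ge W/2-9\theta^2N\ge W/4$.

The function $g\mapsto\max_tX_t(g)$ is $\sqrt N$-Lipschitz, so its variance is at most $N$ by the Gaussian Poincaré inequality. By symmetry and (4.2),
$$(EY^2)^{1/2}\le2(W+\sqrt N)+\theta^2N\lesssim W.$$
The Paley–Zygmund inequality now gives $\Pr\{Y\ge W/8\}\ge c_0$ for a universal $c_0>0$. On this event $\Delta>2\epsilon$, by the choice of $\theta$. Some fixed $g$ therefore makes the procedure fail with probability at least $c_0$. Taking $\delta_0<c_0$, we conclude that
$$M>\frac N{8\theta^2}\gtrsim\frac{W^2}{\epsilon^2N}\gtrsim\frac{w\Lambda^{3/2}}{\epsilon^2}.$$

*The confidence term.* Let all consumers list the same single product. Let the budget be $1$ with probability $1/2\pm5\epsilon$, and $1/2$ otherwise. Under the plus sign, every price at most $1/2$ loses at least $5\epsilon$. Under the minus sign, every price above $1/2$ does. The procedure thus tests the sign with both error probabilities at most $\delta$.

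The errors of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Lemma 2.6), and here the Kullback–Leibler divergence satisfies $\mathrm{KL}\lesssim M\epsilon^2$. Hence $M\gtrsim\epsilon^{-2}\ln(1/\delta)$ for small $\delta_0$. Averaging the two lower bounds completes the proof. $\square$

If $\ln(2n/w)\le\ln^{3/2}(2B/\epsilon)$, then $\ln(2n/w)\lesssim\Lambda^{3/2}$, so Theorems 3.1 and 4.1 agree.

**COROLLARY 4.1.** *In the setting of Theorem 4.1 under RANK PRICING, suppose $\ln(2n/w)\le\ln^{3/2}(2B/\epsilon)$. Then the smallest sufficient sample size is*
$$\Theta\Big(\frac{B^2}{\epsilon^2}\Big(w\ln^{3/2}\Big(2\min\Big\{\frac nw,\frac B\epsilon\Big\}\Big)+\ln\frac1\delta\Big)\Big).$$
*For $w=n$ the condition always holds, and the order is $(B/\epsilon)^2(n+\ln(1/\delta))$.*

## 5. Conclusion

In the RVG model, the sample needed for unconstrained pricing grows linearly with the number of products. Under ladders, it grows linearly with the number of ladders and, for small $\epsilon$, as the $3/2$ power of the logarithm of their length. Rounding the sample optimum down attains this rate without any assumption on the distribution beyond bounded budgets.

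Our constants are not optimized, and two questions remain. When $\ln(n/w)$ is much larger than $\ln^{3/2}(B/\epsilon)$, our bounds differ by the term $w\ln(2n/w)$, which we have not shown to be necessary. We have also not determined the exact order for MIN PRICING with several long ladders.

## Appendix A. Proof of Lemma 3.2

By Dilworth's (1950) theorem, $A$ can be partitioned into $w$ chains. Number the products chain by chain, in increasing order within each chain. If product $i$ lies in chain $\kappa(i)\in\{0,\dots,w-1\}$, put $y_i(p)=\kappa(i)+p_i$. For every $p\in\mathcal D$, the sequence $y_i(p)$ is nondecreasing in $i$ and lies in $[0,w]$.

PROOF OF PART (a). Cut $1,\dots,n$ into $w$ consecutive blocks of size at most $\lceil n/w\rceil\le2^m$. Bisect these repeatedly down to singletons. Blocks with more than one element occupy at most $m$ generations. Let $\operatorname{osc}(I)$ be the difference between the last and first values of $y$ on block $I$. Within each generation, these differences sum to at most $w$.

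Call $I$ heavy at level $k$ if $\operatorname{osc}(I)>2^{-k-1}$, and let $N_k$ count the heavy blocks. Then
$$\sum_k2^{-k}N_k\le4\sum_I\operatorname{osc}(I)\le4wm.$$

Starting from the $w$ initial blocks, split every heavy block, and record one bit for each block visited. This takes $w+2N_k$ bits and leaves $w+N_k$ blocks that are not heavy. For the first product $i$ of each remaining block, record $\lfloor2^{k+1}y_i\rfloor$. These integers are nondecreasing, so writing their increments in unary takes at most $w+N_k+2^{k+1}w$ bits.

The resulting word confines every $y_i$, and hence every $p_i$, to a half-open interval of length $2^{-k}$. Its length is at most $3N_k+4w2^k$. Therefore $\sum_{k\le L}2^{-k}\ell'_k\le12wm+4wL\le16wm$. $\square$

PROOF OF PART (b). Let $\rho$ be the measure on $[0,1)$ that places mass $\mu(i)$ at $y_i(p)/(2w)$. Let $f_j$ equal $\rho(I)/|I|$ on each half-open dyadic interval $I$ of length $2^{-j}$. Define
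$$J=k+\lceil\log_2(w\sqrt L)\rceil,\qquad v_j=L^{1/3}\int_0^1|f_{j+1}-f_j|^{2/3},\qquad V=1+\sum_{j\ge0}2^{-|j-J|/4}v_j .$$
We take $a_k(\mu,p)=c_2V/L$ for a sufficiently large universal constant $c_2$.

*The code.* For a dyadic interval $I$ with halves $I^-$ and $I^+$, let
$$x_I=\sqrt L\,4^J|I|\,\big(\rho(I^-)-\rho(I^+)\big),$$
and let $z_I$ be $x_I$ rounded toward zero. Only finitely many $z_I$ are nonzero. If $|I|=2^{-j}$, then $|x_I|=4^{J-j}\sqrt L\,|f_{j+1}-f_j|$ on $I$.

Put $\Gamma_j=\sum_{|I|=2^{-j}}\ln(1+|x_I|)$. The inequality $\ln(1+x)\le x^{2/3}$ gives
$$\Gamma_j\le2^j\big(2(J-j)+v_j\big)\quad(j\le J),\qquad\Gamma_j\le2^J2^{-(j-J)/3}v_j\quad(j>J).$$
For the first bound we also used $\ln(1+4^ux)\le2u+\ln(1+x)$ for $u\ge0$. Consequently,
$$\sum_{j\ge0}\big(1+(j-J)^+\big)\Gamma_j\lesssim2^JV.\tag{A.1}$$

First write every $z_I$ with $|I|>2^{-J}$, using a self-delimiting word of length $O(1+\ln(1+|z_I|))$. Then, for each of the $2^J$ dyadic intervals of length $2^{-J}$, list the nonzero $z_I$ with $I$ contained in it, followed by an end marker. An entry with $|I|=2^{-j}$ needs $O(1+j-J)$ bits for its address and $O(\ln(1+|z_I|))$ bits for its value. Since $z_I\ne0$ implies $\ln(1+|x_I|)\ge\ln2$, (A.1) bounds the total length by a constant times $2^JV\lesssim wL^{3/2}2^ka_k(\mu,p)$.

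*Accuracy.* Let $q$ have the same word as $p$, and mark its quantities with primes. Then
$$|x_I-x'_I|\le\min\{1,|x_I|\}+\min\{1,|x'_I|\}\le2\ln(1+|x_I|)+2\ln(1+|x'_I|).$$
Let $F(t)=\rho([0,t))-\rho'([0,t))$, which vanishes at $0$ and $1$. Its piecewise linear interpolants at multiples of $2^{-j}$ converge to $F$ in $L_1$. Consecutive interpolants differ on $I$ by a tent of area $|x_I-x'_I|/(4\sqrt L\,4^J)$. Thus (A.1) gives
$$\int_0^1|F|\lesssim\frac{V+V'}{\sqrt L\,2^J}\le\frac{2^{-k}(V+V')}{wL}.$$
Both $y(p)$ and $y(q)$ are nondecreasing in $i$, so their sublevel sets at any common threshold are nested. Hence $\sum_i\mu(i)|p_i-q_i|=2w\int_0^1|F|$, which proves (3.4).

*Summation over scales.* Fix $p$, and let $\Psi_j(\mu)=\int_0^1\ln(1+f_j)$. Then $0\le\Psi_j\le1$ and $|\Psi_j(\mu)-\Psi_j(\mu')|\le\|\mu-\mu'\|_1$. The function $f_{j+1}-f_j$ takes opposite values on the two halves of each dyadic interval of length $2^{-j}$. Therefore
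$$\Psi_j-\Psi_{j+1}=-\frac12\int\ln\Big(1-\frac{(f_{j+1}-f_j)^2}{(1+f_j)^2}\Big)\ge\frac12\int\frac{(f_{j+1}-f_j)^2}{(1+f_j)^2}.$$
By Hölder's inequality and $\int(1+f_j)\le2$,
$$v_j\le2L^{1/3}(\Psi_j-\Psi_{j+1})^{1/3}.\tag{A.2}$$

Write $J_k$ for the value of $J$ at level $k$, so that $J_{k+1}=J_k+1$. Let $\tau=1+\sum_{k<L}\|\mu_{k+1}-\mu_k\|_1$. Fix an integer $u$, and sum over those $k\in\{1,\dots,L\}$ with $J_k+u\ge0$. Telescoping gives
$$\sum_k\big(\Psi_{J_k+u}(\mu_k)-\Psi_{J_k+u+1}(\mu_k)\big)\le\tau .$$
By (A.2) and Hölder's inequality, $\sum_kv_{J_k+u}(\mu_k)\le2L\tau^{1/3}$. Multiplying by $2^{-|u|/4}$ and summing over $u$ proves (3.5). $\square$

## Appendix B. Proof of Lemma 4.1

PROOF. For $J=0$ the expectation is $E\max\{g_{11},0\}=1/\sqrt{2\pi}$. Let $J\ge2$ and $\sigma=1/(3\sqrt J)$. The intervals of level $j$ are the $4^j$ half-open intervals of length $\ell=Q4^{-j}$ that partition $(0,Q]$. For $j<J$ we have $\sigma\ell\ge12$.

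Start from $\varphi_0(x)=1+x$. Given $\varphi_j$, which is affine on each level-$j$ interval $I$, call $I$ active if the slope there is at least $\sigma$. Form $\varphi_{j+1}$ by adding $\pm\sigma\operatorname{dist}(x,\partial I)$ on each active interval, with a freely chosen sign. Every final curve $\varphi_J$ is nondecreasing from $1$ to $Q+1$, so $t_i=\lceil\varphi_J(i)\rceil$ is admissible.

For an interval $I$ with current affine piece $\varphi$, let $V(I,\varphi)$ be the maximum of $\sum_{i\in I}\sum_{r\ge\varphi_J(i)}g_{ir}$ over the remaining sign choices. At level $J$ it has mean zero. On an inactive interval it is the sum of the values of the four quarters. On an active interval it is $\max\{V_+,V_-\}$, where $V_\pm$ is that sum after choosing the sign $\pm$.

Consider an active interval of length $\ell$. On its middle half, the current choice moves the curve by at least $\sigma\ell/4$. All later choices together move it by at most
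$$\frac{\sigma\ell}2\Big(\frac14+\frac1{16}+\cdots\Big)=\frac{\sigma\ell}6 .$$
Let $G$ be the sum of the $g_{ir}$ with $i$ in the middle half and $|r-\varphi(i)|<\sigma\ell/12$. These variables are counted by every continuation of the minus sign and by no continuation of the plus sign. Thus $V_--V_+$ equals $G$ plus a variable independent of $G$. Since $G$ is symmetric, $E|V_--V_+|\ge E|G|$.

The sum $G$ has at least $(\ell/2)(\sigma\ell/6-1)\ge\sigma\ell^2/24$ terms. Hence
$$EV(I,\varphi)\ge\frac{EV_++EV_-}2+\frac{E|G|}2\ge\frac{EV_++EV_-}2+\frac{\sqrt\sigma\,\ell}{13}.$$
Iterating, $EV((0,Q],\varphi_0)$ is at least $\sqrt\sigma/13$ times the expected total length of active intervals over levels $0,\dots,J-1$, when the signs are independent fair coins.

Under such signs, the slope at a fixed noninteger point performs a random walk from $1$ with steps $\pm\sigma$, until its interval becomes inactive. By Kolmogorov's maximal inequality, the slope stays above $1/2\ge\sigma$ throughout with probability at least $1-4J\sigma^2>1/2$. The expected total active length is therefore at least $JQ/2$, and
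$$EV((0,Q],\varphi_0)\ge\frac{\sqrt\sigma\,JQ}{26}\ge\frac{QJ^{3/4}}{46}\ge\frac{Q(1+J)^{3/4}}{100}.\qquad\square$$
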